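# A HELLY-TYPE THEOREM FOR THE MINIMAX APPROACH TO MULTIPLE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract** Given the mean vectors and covariance matrices of $m$ classes in $\Re^n$, Kitahara, Mizuno, and Nakata [11] compute $m$ linear classifiers all at once by minimizing a worst-case pairwise misclassification probability $\bar\beta$. We ask whether all the classes can be classified well when every $k$ of them can.

For $n\ge2$, we show that the answer is yes exactly when $k\ge n$. If $k<n$, the optimal $\bar\beta$ can be near 0 for every $k$ classes and near 1 for the whole family. If $k\ge n$, the largest possible ratio of these two probabilities is of order exactly $m^2$ for fixed $n$ and $k$. For $k=2n$ and $m\ge 40n$, the ratio lies between $(m/400)^2$ and $(14m)^2$ in every dimension. As a consequence, the largest factor that the all-at-once approach can lose against the one-against-one method is of order $m^2$ in the plane, and it is unbounded already for three classes in $\Re^3$.

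**Keywords:** Optimization, multiple classification, minimax approach, Helly-type theorem, power diagram

## 1. Introduction

A classification problem with many classes is often studied through subproblems with a few classes. The one-against-one method, for example, looks only at pairs. It is therefore natural to ask how much the subproblems tell us about the whole problem.

Lanckriet et al. [12] treat two classes of which only the mean vectors and covariance matrices are known. Their Minimax Probability Machine (MPM) gives the linear classifier with the smallest worst-case error. Kitahara, Mizuno, and Nakata [11] extend it to $m$ classes in $\Re^n$, as an alternative to combining binary classifiers. They attach an affine function to each class, classify a sample by the smallest value, and minimize a worst-case pairwise misclassification probability $\bar\beta$. Their Theorem 3.1 says that the optimal $\bar\beta$ is less than 1 if and only if the means are distinct. In other words, the whole problem has a meaningful solution as soon as every pair has one.

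In this paper, we study the quantitative question behind that theorem. *If every $k$ classes can be classified with a small worst-case error, can all $m$ classes be?*

The closest earlier results are qualitative. The classification regions of $m$ affine functions form a power diagram, and pairwise separable sets need not be separable by a power diagram; see Borgwardt [4]. Daniely, Sabato, and Shalev-Shwartz [7] show that such classifiers are strictly more expressive than decision trees of hyperplanes and, with sufficiently many classes, strictly less expressive than one-against-one classifiers. These results give no bound on the loss of margin, and they do not say which subproblems control the whole problem. Our question resembles the quantitative Helly theorems initiated by Bárány, Katchalski, and Pach [2], for which matrix sparsification is a known tool [5]. Those theorems concern intersections of convex sets in a fixed space, whereas here the number of unknowns grows with $m$.

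We show that the number of classes to be examined is exactly $n$. Subproblems with $n-1$ classes give no guarantee at all, while those with $n$ classes determine the optimal margin within a factor $4nm$. Subproblems with $2n$ classes determine it within a factor $14m$, which is best possible up to an absolute constant when $m\ge40n$. No fixed size of subproblems removes the linear dependence on $m$. To our knowledge, no bounds of this kind have appeared before.

Section 2 reviews the minimax approach in geometric terms, and Section 3 states the main theorem and its consequences. We prove the upper bounds in Section 4 and the lower bounds in Section 5. Section 6 lists what remains open.

## 2. The Minimax Approach and Its Margin

In this section, we recall the problems of [11] and express their optimal values through ellipsoids.

Let $M=\{1,\ldots,m\}$. Class $i\in M$ has a mean vector $\mu_i\in\Re^n$ and a positive definite covariance matrix $\Sigma_i$, and the means are distinct. We write $x\sim(\mu_i,\Sigma_i)$ for a random vector with these moments. Let $S\subset M$ with $|S|\ge2$. Given affine functions $f_i(z)=a_i^Tz+b_i$ $(i\in S)$, a sample is assigned to the class with the smallest value. The two optimal values considered in [11], for the classes in $S$, are

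$$\bar\alpha(S)=\inf_{f}\ \max_{i\in S}\ \sup_{x\sim(\mu_i,\Sigma_i)}\Pr\{f_i(x)\ge f_j(x)\text{ for some } j\in S,\ j\ne i\},$$

$$\bar\beta(S)=\inf_{f}\ \max_{i,j\in S,\ i\ne j}\ \sup_{x\sim(\mu_i,\Sigma_i)}\Pr\{f_i(x)\ge f_j(x)\}.$$

The second is computed in [11] by second order cone programming. The basic tool is the following.

**Lemma 2.1** (Marshall and Olkin [13]; see also [12]) *For a positive definite $\Sigma$ and a nonempty closed convex set $C$,*

$$\sup_{x\sim(\mu,\Sigma)}\Pr\{x\in C\}=\frac1{1+d^2},\qquad d^2=\min_{z\in C}(z-\mu)^T\Sigma^{-1}(z-\mu).$$

For $t>0$ and $u\in\Re^n$, we put

$$E_i(t)=\{\mu_i+\Sigma_i^{1/2}w \mid \|w\|\le t\},\qquad h_i(u)=\|\Sigma_i^{1/2}u\|.$$

We call $S$ *$t$-separable* if there are affine functions with $f_i<f_j$ on $E_i(t)$ for all distinct $i,j\in S$, that is,

$$f_j(\mu_i)-f_i(\mu_i)>t\,h_i(a_j-a_i),\qquad i,j\in S,\ i\ne j. \tag{2.1}$$

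Sets with at most one element are $t$-separable. The property passes to subsets and to smaller $t$. The *margin* $\eta(S)$ is the supremum of the $t$ for which $S$ is $t$-separable.

**Lemma 2.2** *If $|S|\ge2$, then $0<\eta(S)<\infty$ and*

$$\bar\beta(S)=\frac1{1+\eta(S)^2},\qquad \bar\beta(S)\le\bar\alpha(S)\le(n+1)\bar\beta(S).$$

**Proof:** The functions $f_i(z)=\|\mu_i\|^2-2\mu_i^Tz$ satisfy (2.1) for small $t$, and the ellipsoids intersect for large $t$. Hence $0<\eta(S)<\infty$. By Lemma 2.1, the set $\{f_i\ge f_j\}$ misses $E_i(t)$ if and only if its worst-case probability in Class $i$ is less than $1/(1+t^2)$. This gives the formula for $\bar\beta(S)$, as in [11, Section 4].

Clearly $\bar\beta(S)\le\bar\alpha(S)$. For $x\sim(\mu_i,\Sigma_i)$, Markov's inequality gives

$$\Pr\{x\notin E_i(t)\}\le\min\{1,n/t^2\}\le\frac{n+1}{1+t^2}. \tag{2.2}$$

Letting $t$ increase to $\eta(S)$ proves the last inequality. □

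## 3. From a Few Classes to All Classes

In this section, we compare the whole problem with its hardest subproblem of a given size. Section 3.1 treats margins, and Section 3.2 treats probabilities.

### 3.1. The loss of margin

For $2\le k<m$, we define

$$\eta^{(k)}=\min_{|S|=k}\eta(S),\qquad G(m,n,k)=\sup\frac{\eta^{(k)}}{\eta(M)},$$

where the supremum is over all data of $m$ classes in $\Re^n$. Thus $G=G(m,n,k)$ is the best constant in

$$\eta^{(k)}/G\le\eta(M)\le\eta^{(k)}.$$

**Theorem 3.1** *Let $n\ge2$ and $2\le k<m$.*

*(a) If $k<n$, then $G(m,n,k)=\infty$.*

*(b) If $k\ge n$, then*

$$G(m,n,k)\le\min\left\{2(2n-3)(m-n+1)-1,\ \ \frac{4m}{1-\sqrt{(n-1)/k}}\right\}.$$

*(c) If $k\ge n$ and $m\ge20k$, then*

$$G(m,n,k)\ge\frac{nm}{200k}.$$

*(d) For every $m\ge3$,*

$$0.99\lfloor m/3\rfloor<\coth\frac{\ln(1+\sqrt3)}{\lfloor m/3\rfloor}\le G(m,2,2)\le2m-3.$$

Hence $G(m,n,k)$ grows linearly in $m$ for all fixed $k\ge n$. For $k=2n$, the constants do not depend on the dimension:

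$$\frac m{400}\le G(m,n,2n)\le14m\qquad(m\ge40n).$$

### 3.2. The loss in misclassification probability

Let $\bar\alpha^{(k)}$ and $\bar\beta^{(k)}$ be the maxima of $\bar\alpha(S)$ and $\bar\beta(S)$ over $|S|=k$. The one-against-one method takes a majority vote among the optimal binary MPMs of all pairs, with any fixed deterministic rule for ties. We denote by $\bar\alpha_{\rm vote}$ its worst-case misclassification probability, maximized over the classes.

**Corollary 3.1** *Let $n\ge 2$, $2\le k<m$, and $G=G(m,n,k)$. The suprema below are over all data.*

*(i) The supremum of $\bar\beta(M)/\bar\beta^{(k)}$ equals $G^2$.*

*(ii) The supremum of $\bar\alpha(M)/\bar\alpha^{(k)}$ lies between $G^2/(n+1)$ and $(n+1)G^2$. For $k=2$, so does the supremum of $\bar\alpha(M)/\bar\alpha_{\rm vote}$.*

*(iii) If $k<n$, then for every $\epsilon>0$ there are data with $\bar\alpha^{(k)}<\epsilon$, $\bar\alpha_{\rm vote}<\epsilon$, and $\bar\beta(M)>1-\epsilon$.*

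**Proof:** By Lemma 2.2,

$$\frac{\bar\beta(M)}{\bar\beta^{(k)}}=\frac{1+(\eta^{(k)})^2}{1+\eta(M)^2}\le\left(\frac{\eta^{(k)}}{\eta(M)}\right)^2.$$

Multiplying all covariance matrices by $\rho^2$ divides all margins by $\rho$, so equality is approached as $\rho\to0$. This proves (i).

Next we show that

$$\bar\beta^{(2)}\le\bar\alpha_{\rm vote}\le(n+1)\bar\beta^{(2)}. \tag{3.1}$$

If $t<\eta^{(2)}$, then Class $i$ wins all its contests on $E_i(t)$, and (2.2) gives the upper bound. If $t>\eta^{(2)}$, then two of the ellipsoids $E_i(t)$ share a point $z$, because disjoint compact convex sets can be strictly separated. The point $z$ is misclassified for one of these two classes, and Lemma 2.1 with $C=\{z\}$ gives the lower bound.

Now (ii) follows from (i), Lemma 2.2, and (3.1). For (iii), we use Theorem 3.1(a) and rescale the covariance matrices so that $\eta^{(k)}$ is large and $\eta(M)$ is small. □

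So the all-at-once approach can lose a factor of order $m^2$ against one-against-one in the plane, and no more. For $n\ge3$, it can fail almost completely on three classes while one-against-one is almost perfect.

## 4. Upper Bounds

In this section, we prove Theorem 3.1(b). Lemmas 4.1–4.3, like the definition of $t$-separability, are also valid for singular covariance matrices. We use this in Section 5.

### 4.1. Cuts and test directions

A *$t$-cut* of $T\subset M$ is an affine function which has no zero on $\bigcup_{i\in T}E_i(t)$ and takes both signs there. The next lemma is a form of the known fact that power diagrams can imitate decision trees of hyperplanes [1, 7].

**Lemma 4.1** *Let $T$ be minimal under inclusion among the sets which are not $t$-separable. Then $|T|\ge2$ and $T$ has no $t$-cut.*

**Proof:** The first claim is clear. Suppose that $g$ is a $t$-cut. It divides $T$ into nonempty sets $T_-$ and $T_+$ according to its sign on $E_i(t)$. By minimality, each of them has functions $f_i$ satisfying (2.1). Replace $f_i$ by $f_i+\lambda g$ for all $i\in T_-$. Comparisons within $T_-$ or within $T_+$ do not change. Since the ellipsoids are compact, all comparisons between $T_-$ and $T_+$ are correct for large $\lambda$. Then $T$ is $t$-separable, a contradiction. □

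Families which no hyperplane can split go back to Goodman and Goodman [10]. We need only an elementary property of their projections.

**Lemma 4.2** *If $T$ has no $t$-cut, then for all distinct $i,j\in T$ and all $u\in\Re^n$,*

$$|u^T(\mu_i-\mu_j)|\le t\Big(h_i(u)+h_j(u)+2\sum_{l\in T\setminus\{i,j\}}h_l(u)\Big).$$

**Proof:** The image of $E_l(t)$ under $z\mapsto u^Tz$ is an interval with center $u^T\mu_l$ and length $2th_l(u)$. These intervals cover the segment between $u^T\mu_i$ and $u^T\mu_j$, since an uncovered value $c$ would give the cut $u^Tz-c$. The intervals of $i$ and $j$ are centered at the ends of this segment, so each contributes at most half of its length. □

The following lemma extracts from separating classifiers a single direction in which two means are far apart and *all* the classes have small variance.

**Lemma 4.3** *If $S$ is $s$-separable and $|S|\ge2$, then there are distinct $i,j\in S$ and $u\in\Re^n$ such that*

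$$u^T(\mu_i-\mu_j)=s,\qquad h_i(u)+h_j(u)\le1,\qquad h_l(u)\le2\quad(l\in S).$$

**Proof:** Adding the inequalities (2.1) for $(i,j)$ and $(j,i)$, we obtain

$$D_{ij}\equiv(a_j-a_i)^T(\mu_i-\mu_j)>s\big(h_i(a_j-a_i)+h_j(a_j-a_i)\big).$$

Choose a pair $i,j$ with the largest value $D=D_{ij}>0$, and put $u=s(a_j-a_i)/D$. The first two claims follow at once. For $l\in S\setminus\{i,j\}$, the triangle inequality gives

$$h_l(u)\le\frac sD\big(h_l(a_j-a_l)+h_l(a_i-a_l)\big)\le\frac{D_{lj}+D_{li}}D\le2.\qquad\square$$

### 4.2. Selection of representative classes

We now choose a few classes whose variances control those of the others. The first selection is a variant of Auerbach's maximal determinant argument.

**Lemma 4.4** *If $|T|\ge n$, then there is $S\subset T$ with $|S|=n$ such that $h_l(u)\le\sum_{i\in S}h_i(u)$ for all $l\in T\setminus S$ and all $u$.*

**Proof:** Let $K_i=E_i(1)-\mu_i$, so that $h_i(u)=\max_{v\in K_i}|u^Tv|$. Choose distinct $i_1,\ldots,i_n\in T$ and $v_r\in K_{i_r}$ which maximize $|\det(v_1,\ldots,v_n)|$, and let $S=\{i_1,\ldots,i_n\}$. The maximum is positive. If $l\in T\setminus S$ and $v\in K_l$, then replacing any $v_r$ by $v$ is an admissible choice. By Cramer's rule, $v=\sum_r\lambda_rv_r$ with $|\lambda_r|\le1$. Hence $|u^Tv|\le\sum_rh_{i_r}(u)$. □

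The second selection comes from the barrier method of Batson, Spielman, and Srivastava [3], extended to matrices of arbitrary rank in [8]. A one-sided version with the constant below appears, for matrices of rank one, in Chkifa and Dolbeault [6]. The Appendix gives a proof of the exact form that we use.

**Lemma 4.5** *Let $k\ge n\ge2$, let $T\neq\emptyset$, and put $\bar\Sigma=|T|^{-1}\sum_{l\in T}\Sigma_l$. There are $i_1,\ldots,i_k\in T$, not necessarily distinct, with*

$$\Sigma_{i_1}+\cdots+\Sigma_{i_k}\succeq\big(\sqrt k-\sqrt{n-1}\big)^2\,\bar\Sigma.$$

**Proof of Theorem 3.1(b):** Let $t>\eta(M)$ and $0<s<\eta^{(k)}$. It suffices to prove both bounds for $s/t$. Every set of at most $k$ classes is $s$-separable. Take a minimal set $T\subset M$ which is not $t$-separable. If $|T|\le k$, then $s<t$ and we are done, since both bounds exceed 1. So we assume $|T|>k$. By Lemma 4.1, we can apply Lemma 4.2 to $T$.

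First take $S$ from Lemma 4.4, and take $i,j,u$ from Lemma 4.3 for this $S$. Then $\sum_{l\in S}h_l(u)\le1+2(n-2)=2n-3$, and therefore $h_l(u)\le2n-3$ for $l\in T\setminus S$. Lemma 4.2 yields

$$s/t\le1+4(n-2)+2(m-n)(2n-3)=2(2n-3)(m-n+1)-1.$$

Next take a set $S\subset T$ of size $k$ which contains the indices of Lemma 4.5, and again take $i,j,u$ from Lemma 4.3. Then

$$\big(\sqrt k-\sqrt{n-1}\big)^2\,u^T\bar\Sigma u\le\sum_{r=1}^kh_{i_r}(u)^2\le4k.$$

By Lemma 4.2 and the Cauchy–Schwarz inequality,

$$s/t\le2\sum_{l\in T}h_l(u)\le2|T|\sqrt{u^T\bar\Sigma u}\le\frac{4m\sqrt k}{\sqrt k-\sqrt{n-1}}.\qquad\square$$

The second argument is constructive. Given $t>\eta(M)$, we find $T$ by trying to delete each class once, which takes $m$ second order cone feasibility tests. The greedy steps in the Appendix then identify at most $2n$ classes whose own margin is at most $14mt$.

The first argument uses only that each $h_i$ is a norm. For example, any $m$ disjoint centrally symmetric convex bodies in the plane can be separated by a power diagram after each is shrunk about its center by the factor $1/(2m-3)$.

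## 5. Lower Bounds

In this section, we construct data which prove the remaining parts of Theorem 3.1. In all the constructions $\Sigma_i=v_iv_i^T$, so that $E_i(t)=\{\mu_i+\lambda v_i \mid |\lambda|\le t\}$ is a segment.

### 5.1. Two lemmas

**Lemma 5.1** *Let $2\le k<p\le m$. Suppose that $p$ classes with positive semidefinite covariance matrices are given in a space of dimension at most $n$. If every $k$ of them are $s$-separable and the whole family is not $t$-separable, then $G(m,n,k)\ge s/t$.*

**Proof:** Embed the data in $\Re^n$. Add $m-p$ classes with zero covariance one at a time, each with its mean outside the convex hull of all earlier sets $E_i(s)$. An added class can be cut from all earlier classes. By Lemma 4.1, no minimal set which is not $s$-separable contains an added class, so every $k$ classes are still $s$-separable. In particular, the means are distinct.

Now replace every $\Sigma_i$ by $\Sigma_i+\rho I$. For small $\rho>0$, the finitely many strict inequalities (2.1) for the sets of size $k$ remain true. The whole family is still not $t$-separable, because each $h_i$ has increased. Thus $\eta^{(k)}\ge s$ and $\eta(M)\le t$. □

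The obstruction in the next lemma is the one in Edelsbrunner's acyclicity theorem [9].

**Lemma 5.2** *Let $p\ge2$ classes be numbered cyclically. Suppose that for each $i$ there are $z_i\in E_i(t)$ and $\rho_i\in(0,1)$ with $\rho_iz_i\in E_{i+1}(t)$. Then the classes are not $t$-separable.*

**Proof:** Otherwise $g=f_{i+1}-f_i$ satisfies $g(z_i)>0$ and

$$0>g(\rho_iz_i)=\rho_ig(z_i)+(1-\rho_i)g(0).$$

Hence $f_{i+1}(0)<f_i(0)$ for every $i$, which is impossible around a cycle. □

### 5.2. Fewer than $n$ classes

**Proof of Theorem 3.1(a):** Let $p=k+1\le n$. In $\Re^p$, let $v_i$ be the $i$-th unit vector and let $\mu_i=(i,\ldots,i)^T$ for $i=1,\ldots,p$.

If Class $r$ is omitted, we use $f_i(z)=i^2-2iz_r$. For $i\ne r$ we have $z_r=i$ on $E_i(s)$, and so $f_j-f_i=(j-i)^2$ there. Thus every $k$ classes are $s$-separable for every $s$.

If all $p$ classes are $t$-separable, Lemma 4.3 gives $i,j,u$ with $|u_l|\le2$ for all $l$ and

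$$t=(i-j)\sum_lu_l\le2p(p-1).$$

So they are not $2p^2$-separable. We apply Lemma 5.1 and let $s\to\infty$. □

### 5.3. Pairs in the plane

**Proof of Theorem 3.1(d):** The upper bound is part (b) with $n=k=2$. The first inequality follows from $\coth x>1/x$ and $\ln(1+\sqrt3)<1.01$.

Put $L=\lfloor m/3\rfloor$, $Q=(1+\sqrt3)^{2/L}$, and

$$w_j=\big(1,\ (\sqrt3-1)Q^j-\sqrt3\big)^T,\qquad j=0,\ldots,L.$$

Let $U$ be the rotation by $2\pi/3$. We have $w_0=(1,-1)^T$, $w_L=(1,2+\sqrt3)^T$, and $Uw_0=\frac{\sqrt3-1}2w_L$. For small $\epsilon>0$, we define $3L$ classes by

$$E_{r,j}(1)=(1-j\epsilon)\,U^r[w_{j-1},w_j],\qquad r=0,1,2,\quad j=1,\ldots,L.$$

In the cyclic lexicographic order, the initial point of each segment is the final point of the preceding segment multiplied by a number in $(0,1)$. By Lemma 5.2, the classes are not 1-separable.

Consider the open ray $H=\{(1,y)^T \mid y>-\sqrt3\}$. The lines of $H$ and $UH$ meet only at $(1,\sqrt3)^T$, which is the excluded end of $UH$. By symmetry, $H$, $UH$, and $U^2H$ are pairwise disjoint.

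Fix $0<s<(Q+1)/(Q-1)$. The segment $[w_{j-1},w_j]$, dilated by $s$ about its midpoint, lies in $H$. Hence the compact sets $E_{r,j}(s)$ with different $r$ are disjoint when $\epsilon$ is small. Those with the same $r$ lie on distinct parallel lines. So every pair is $s$-separable, and Lemma 5.1 gives

$$G(m,2,2)\ge\frac{Q+1}{Q-1}=\coth\frac{\ln(1+\sqrt3)}L.\qquad\square$$

### 5.4. At least $n$ classes

The last construction follows a closed polygon on a product of circles, each edge of which advances only one coordinate. A subfamily of at most $k$ edges leaves half of the coordinates unused on two opposite parts of the polygon, and we use those coordinates to cut it there.

**Proof of Theorem 3.1(c):** Put

$$N=\lfloor n/2\rfloor,\quad L=\lfloor m/N\rfloor,\quad p=NL,\quad q=\lceil2k/N\rceil,\quad \epsilon=\tan\frac\pi p,\quad s=\frac p{20q}.$$

From $k\ge n\ge2N$ and $m\ge20k$ we get

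$$4\le q\le\frac{5k}{2N},\qquad L\ge8q,\qquad p\ge32,\qquad p\ge\frac{39}{40}m>k.$$

In particular $\epsilon\le3.2/p\le0.1$ and $s\epsilon\le0.04$.

*The data.* We identify $\Re^{2N}$ with $\mathbb C^N$, whose coordinates are indexed by the residues modulo $N$. We write $e(\theta)=\exp(\sqrt{-1}\,\theta)$ and $\theta_i=2\pi i/p$. For an integer $i$, let $y_i\in\mathbb C^N$ have $r$-th coordinate $e(\theta_j+\pi/L)$, where $j$ is the largest integer with $j\le i$ and $j\equiv r\pmod N$. The sequence $y_i$ has period $p$ and the following properties.

* The points $y_{i-1}$ and $y_i$ differ only in the coordinate $r\equiv i$, which moves from $e(\theta_i-\pi/L)$ to $e(\theta_i+\pi/L)$.
* Every coordinate of $y_{i-1}$ and $y_i$ has the form $e(\theta)$ with $|\theta-\theta_i|\le\pi/L$.

For $i=1,\ldots,p$, we define

$$\mu_i=\frac{y_i+y_{i-1}}2,\qquad d_i=\frac{y_i-y_{i-1}}2,\qquad v_i=d_i+\epsilon\mu_i.$$

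Then

$$\mu_i+\frac{v_i}{1-\epsilon}=\frac{y_i}{1-\epsilon},\qquad \mu_{i+1}-\frac{v_{i+1}}{1+\epsilon}=\frac{y_i}{1+\epsilon}.$$

By Lemma 5.2, the $p$ classes are not $t$-separable for $t=1/(1-\epsilon)$.

We claim that every $k$ classes are $s$-separable. By Lemma 4.1, it suffices to find an $s$-cut of every $T$ with $2\le|T|\le k$.

*Case 1: the points $e(\theta_i)$, $i\in T$, lie in a closed half circle.* Choose $i_0\in T$ such that for each $i\in T$ we have $\theta_i-\theta_{i_0}\equiv\gamma_i\pmod{2\pi}$ with $\gamma_i\in[0,\pi]$.

The sum of the coordinates of $y_i$ is a geometric sum, equal to $A\,e(\theta_i+\pi/p)$ with $A=\sin(\pi/L)/\sin(\pi/p)$. Hence the linear map

$$P(z)=\frac{e(-\theta_{i_0})}{A\cos(\pi/p)}\sum_rz_r$$

satisfies $P(\mu_i)=e(\gamma_i)$ and $P(v_i)=\epsilon(1+\sqrt{-1})e(\gamma_i)$. For $g=1+\operatorname{Im}P-\operatorname{Re}P$, we obtain

$$g(\mu_i+\lambda v_i)=1-\cos\gamma_i+(1+2\lambda\epsilon)\sin\gamma_i.$$

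Since $2s\epsilon<1$, the function $g$ is zero on $E_{i_0}(s)$ and positive on $E_i(s)$ for every other $i\in T$. Subtracting a small positive constant gives an $s$-cut.

*Case 2: they do not lie in a closed half circle.* Then there are $i_0,i_1\in T$ whose points have angular distance greater than $\pi/2$. Take the quarter circle which starts at $e(\theta_{i_0})$ and runs along a shortest arc toward $e(\theta_{i_1})$. Divide it into $q$ open arcs of length $2\delta$, where $\delta=\pi/(4q)$, and unite each arc with its antipodal arc.

These $q$ sets are disjoint. So one of them, say $W$ with centers $\pm e(\psi)$, contains $e(\theta_i)$ for at most $k/q\le N/2$ indices $i\in T$. Let $R$ be the set of residues modulo $N$ taken by none of these indices. Then $|R|\ge N/2$. For the real linear function

$$g(z)=\sum_{r\in R}\operatorname{Im}\big(e(-\psi)z_r\big),$$

we have

$$g(\mu_i+\lambda v_i)=(1+\lambda\epsilon)g(\mu_i)+\lambda g(d_i). \tag{5.1}$$

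If $i\in T$ and $e(\theta_i)\in W$, then $g(d_i)=0$ by the choice of $R$. By (5.1), $g$ either has no zero on $E_i(s)$ or vanishes identically there.

If $e(\theta_i)\notin W$, then $\theta_i-\psi$ has distance at least $\delta$ from the multiples of $\pi$. Since $\pi/L\le\delta/2$, every term of $g(y_{i-1})$ and $g(y_i)$ has the sign of $\sin(\theta_i-\psi)$ and absolute value at least $\sin(\delta/2)$. Moreover $|g(d_i)|\le\sin(\pi/L)\le\pi N/p$. As $\delta/2\le\pi/32$, it follows that

$$(1-s\epsilon)|g(\mu_i)|\ge0.96\cdot\frac N2\cdot0.99\cdot\frac\pi{8q}>\frac{\pi N}{20q}\ge s|g(d_i)|.$$

By (5.1), $g$ has the sign of $\sin(\theta_i-\psi)$ on all of $E_i(s)$.

The points of $i_0$ and $i_1$ lie outside $W$ and give opposite signs. So adding a small positive constant to $g$ gives an $s$-cut. This proves the claim.

Finally, Lemma 5.1 and $N\ge n/3$ give

$$G(m,n,k)\ge(1-\epsilon)\frac p{20q}\ge0.9\cdot\frac{39m}{40}\cdot\frac N{50k}\ge\frac{nm}{200k}.\qquad\square$$

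## 6. Conclusions

We have determined when small subproblems control the minimax approach of [11]. Pairs decide whether the optimal $\bar\beta$ is less than 1, but $n$ classes are necessary and sufficient to guarantee that it is small. For fixed $k\ge n\ge2$, the largest loss in passing from $k$ classes to $m$ classes is of order $m$ in the margin and of order $m^2$ in both worst-case probabilities. For $k=2n$ and $m\ge40n$, the bounds for the margin and for $\bar\beta$ match up to absolute constants.

Three finer questions remain open. For $k=n$, our bounds on $G$ differ by a factor of order $n$. For $k$ much larger than $n$, we do not know whether the lower bound $nm/k$ is the true order. In the plane, the coefficient of $m$ is only located between $0.33$ and $2$.

## A. Proof of Lemma 4.5

We follow the lower barrier argument of [3]. The matrices $A_l=\bar\Sigma^{-1/2}\Sigma_l\bar\Sigma^{-1/2}$ $(l\in T)$ have average $I$. Put $\delta=1-\sqrt{(n-1)/k}\in(0,1)$ and $\phi=1/\delta-1$. We choose the indices successively so that

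$$B_r=(n/\phi-r\delta)I+A_{i_1}+\cdots+A_{i_r}$$

is positive definite and $\operatorname{tr}B_r^{-1}\le\phi$. This holds for $r=0$.

Suppose that it holds for $B=B_r$. The eigenvalues of $B$ are at least $1/\phi>\delta$, so $C=B-\delta I$ is positive definite. Put

$$\Delta=\operatorname{tr}C^{-1}-\operatorname{tr}B^{-1}=\delta\operatorname{tr}(B^{-1}C^{-1}).$$

Since $B$ and $C$ commute, the Cauchy–Schwarz inequality gives $(\Delta/\delta)^2\le\phi\operatorname{tr}(B^{-1}C^{-2})$. Using $\delta\phi<1$, we obtain

$$\operatorname{tr}C^{-2}=\frac\Delta\delta+\delta\operatorname{tr}(B^{-1}C^{-2})\ge\Delta(1+\phi)+\Delta^2\ge\Delta(1+\operatorname{tr}C^{-1}).$$

By averaging over $T$, some $A=A_l$ satisfies

$$\operatorname{tr}(C^{-2}A)\ge\Delta\big(1+\operatorname{tr}(C^{-1}A)\big).$$

The Woodbury identity and $A^{1/2}C^{-1}A^{1/2}\preceq\operatorname{tr}(C^{-1}A)\,I$ give

$$\begin{aligned}\operatorname{tr}(C+A)^{-1}&=\operatorname{tr}C^{-1}-\operatorname{tr}\big[(I+A^{1/2}C^{-1}A^{1/2})^{-1}A^{1/2}C^{-2}A^{1/2}\big]\\&\le\operatorname{tr}C^{-1}-\frac{\operatorname{tr}(C^{-2}A)}{1+\operatorname{tr}(C^{-1}A)}\ \le\ \operatorname{tr}B^{-1}\ \le\ \phi.\end{aligned}$$

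So we can take $i_{r+1}=l$.

After $k$ steps we have $B_k\succeq I/\phi$. Since $n-1=k\phi^2\delta^2$,

$$A_{i_1}+\cdots+A_{i_k}\succeq\Big(k\delta-\frac{n-1}\phi\Big)I=k\delta^2I=\big(\sqrt k-\sqrt{n-1}\big)^2I.$$

Multiplying by $\bar\Sigma^{1/2}$ on both sides completes the proof. □
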